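# When can null factorial effects be null for every unit? Joint variance bounds for factorial designs with binary outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For factorial designs with binary outcomes, Lu (2019a,b) bounded from below the variance of each unit-level factorial effect. The bound is zero when the average effect is zero. We ask whether these zero bounds can be attained together, so that the interactions omitted from a hierarchical model are absent from every unit. In $2^2$ and $2^3$ designs they can. In $2^4$ designs this can fail, and we derive a sharp positive joint bound. When every factor has at least three levels, we show that the zero bounds are always jointly attainable if and only if the model is totally balanced. For two-level factors, we classify all models defined by a maximal order and all models defined by a set of two-factor interactions. The failure can be severe: event rates with only main effects and two-factor interactions in $K$ factors can force every unit to have an interaction of order about $K/2$ or higher.

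## 1. Introduction

Factorial experiments are usually analyzed on the premise that many interactions are absent (Wu and Hamada, 2009). In the potential outcomes framework of Dasgupta et al. (2015), this premise has two readings. The interactions may vanish on average, or they may vanish for each unit. These are the factorial versions of Neyman's and Fisher's null hypotheses (Ding, 2017). Under the second, the Neymanian variance estimators for the omitted effects are unbiased. Under the first alone, they are conservative.

Sharp variance bounds describe how much effect heterogeneity the marginal distributions of the potential outcomes force. For two arms, see Robins (1988), Aronow et al. (2014) and Ding and Dasgupta (2016). Lu (2019a) treated $2^2$ designs with binary outcomes, and Lu (2019b) treated $2^K$ designs. Both papers consider one effect at a time, and find no forced heterogeneity in an effect whose average is zero. This suggests that, for binary outcomes, the two readings of "no interaction" restrict the event rates in the same way. We show that this depends on the model. We call a model *compatible* when the restrictions agree, and we classify the compatible models in three general settings.

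Three lines of work are closest to ours. Gao et al. (2024) compute sharp bounds for quadratic functions of many potential outcomes by multi-marginal optimal transport, and use them to detect unit-level interactions. Our joint bound is one of their transport problems, and our contribution is to determine when it can be positive under the average null. VanderWeele and Richardson (2012) give inequalities on event rates that imply sufficient cause interactions, a different unit-level notion. Finally, Sullivant (2006) and Bernstein and Sullivant (2017) study hierarchical models that are compressed or unimodular. Compatibility differs from both properties. Decomposable models are compressed but can be incompatible, and the path on four factors is compatible but not unimodular.

Section 2 fixes notation. Section 3 introduces the joint bound and gives an explicit sharp inequality for $2^4$ designs. Section 4 contains the classifications, and Section 5 studies the order of the forced interactions. Section 6 concludes. Proofs are in Appendix A.

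## 2. Randomization-based inference with binary outcomes

### 2.1. Factorial designs and hierarchical models

There are $K$ factors, and factor $k$ has levels $0,\ldots,s_k-1$, where $s_k\ge2$. Let $\mathcal Z$ be the set of the $J=\prod_k s_k$ treatment combinations. A *hierarchical model* $\Delta$ is a non-empty family of subsets of $\{1,\ldots,K\}$ that is closed under taking subsets. Its maximal members are its *generators*. Let $V_\Delta$ be the space of functions
$$
f(z)=\sum_{A\in\Delta}f_A(z_A)\qquad(z\in\mathcal Z),
$$
where $z_A$ lists the levels of the factors in $A$. The model $\Delta_d$ consists of all sets of size at most $d$.

In a $2^K$ design, write $|z|=\sum_kz_k$ and $h_A(z)=\prod_{k\in A}(2z_k-1)$. For non-empty $A$, the factorial effect
$$
\tau_A(f)=2^{1-K}\sum_z h_A(z)f(z)
$$
has *order* $|A|$. Then $f\in V_\Delta$ if and only if $\tau_A(f)=0$ for all $A\notin\Delta$. In particular, $V_{\Delta_d}$ consists of the polynomials of degree at most $d$.

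### 2.2. Potential outcomes and variance estimation

Unit $i=1,\ldots,N$ has fixed potential outcomes $Y_i:\mathcal Z\to\{0,1\}$. The *event rates* are $p=N^{-1}\sum_iY_i$. Complete randomization assigns $n_z\ge2$ units to combination $z$, and $\hat p(z)$ is their observed event rate.

In a $2^K$ design, let $\bar\tau_A=\tau_A(p)$ and
$$
S^2(\bar\tau_A)=\frac1{N-1}\sum_{i=1}^N\{\tau_A(Y_i)-\bar\tau_A\}^2 .
$$
The Neymanian variance estimator for $\tau_A(\hat p)$ is $4^{1-K}\sum_z\hat p(z)\{1-\hat p(z)\}/(n_z-1)$. Its bias is $S^2(\bar\tau_A)/N$ (Dasgupta et al., 2015). Lu (2019a,b) proved that
$$
S^2(\bar\tau_A)\ge\frac N{N-1}\max\big\{|\bar\tau_A|(2^{1-K}-|\bar\tau_A|),\,0\big\}.\tag{1}
$$

## 3. Joint lower bounds for null effects

### 3.1. Background

The *average null* for $\Delta$ states that $p\in V_\Delta$. The *unit-level null* states that $Y_i\in V_\Delta$ for all $i$. As $N$ varies, the event rates allowed by these hypotheses are the rational points of the polytopes
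$$
\mathcal P_\Delta=V_\Delta\cap[0,1]^{\mathcal Z},\qquad
\mathcal Q_\Delta=\operatorname{conv}\big(V_\Delta\cap\{0,1\}^{\mathcal Z}\big),
$$
respectively. We call $\Delta$ **compatible** if $\mathcal P_\Delta=\mathcal Q_\Delta$, that is, if every vertex of $\mathcal P_\Delta$ is binary.

A single null effect in a $2^K$ design causes no difficulty. A vertex of $\{p\in[0,1]^{\mathcal Z}:\tau_A(p)=0\}$ has at least $J-1$ binary coordinates. The equation $\sum_zh_A(z)p(z)=0$ then makes the last coordinate an integer. Hence the zero bound in (1) is attained for suitable $N$.

To treat all the omitted effects together, define for $p\in\mathcal P_\Delta$
$$
B_\Delta(p)=\min\ \mathrm E\sum_{A\notin\Delta}\tau_A(Y)^2 ,
$$
where the minimum is over random binary functions $Y$ with mean $p$.

**Proposition 1.** *Let $p\in\mathcal P_\Delta$ and $0<\alpha<1$.*

*(a) In a $2^K$ design, every population with rates $p$ satisfies*
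$$
\sum_{A\notin\Delta}S^2(\bar\tau_A)\ge\frac N{N-1}B_\Delta(p).
$$
*For rational $p$, equality is attained for suitable $N$. Moreover, $B_\Delta(p)=0$ if and only if $p\in\mathcal Q_\Delta$.*

*(b) Suppose $p\in\mathcal Q_\Delta$, and draw the units independently from any distribution with mean $p$. Then every level-$\alpha$ test of the unit-level null has average power at most $\alpha$.*

*(c) There is a level-$\alpha$ test of the unit-level null whose power tends to one as $\min_zn_z\to\infty$, whenever $p\notin\mathcal Q_\Delta$.*

Thus the incompatible models are those for which an experiment can consistently detect unit-level interactions although all the corresponding average interactions are zero.

### 3.2. A sharp bound for $2^4$ designs

Define
$$
\delta=p(0000)-p(1000)-p(0100)-p(0010)-p(0001).
$$
Up to relabeling levels, this is the contrast that VanderWeele and Richardson (2012) use for four-way sufficient cause interactions. It also controls the heterogeneity of null factorial effects.

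**Theorem 1.** *In a $2^4$ design, at least $N\delta$ units have a non-zero interaction of order three or four. If the five average interactions of these orders vanish, then $\delta\le1/3$ and*
$$
\sum_{|A|\ge3}S^2(\bar\tau_A)\ge\frac N{N-1}\cdot\frac7{32}\max(\delta,0).\tag{2}
$$
*For every rational $\delta\in[0,1/3]$, some such population attains equality.*

Under this null, the five bounds given by (1) are all zero.

**Example 1.** Take nine units, each with an event under $1111$. Three of them also have an event under $0000$. The other six also have events under two of the four combinations with $|z|=3$, one unit for each pair. There are no other events. The rates are
$$
p(z)=(|z|-1)(|z|-2)/6 ,
$$
so the five average interactions vanish and $\delta=1/3$. The value of $\sum_{|A|\ge3}\tau_A(Y_i)^2$ is $4/64$ for the first three units and $5/64$ for the others. The total is $42/64=(7/32)N\delta$, so (2) is an equality.

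Now take any population with these rates and a balanced design. The five Neymanian variance estimators have total expectation $25/\{18(N-1)\}$ and total bias at least $7/\{96(N-1)\}$. They therefore over-estimate the total sampling variance by at least $21/379$, or 5.5%.

## 4. Classification of compatible models

### 4.1. Preliminaries

A family of sets is *totally balanced*, or $\beta$-acyclic, if it contains no configuration of the following kind: $m\ge3$ distinct factors $k_1,\ldots,k_m$ and members $E_1,\ldots,E_m$ with
$$
E_t\cap\{k_1,\ldots,k_m\}=\{k_t,k_{t+1}\}\qquad(t=1,\ldots,m;\ k_{m+1}=k_1).
$$
A model is totally balanced if its family of generators is. Examples are the main-effects model, models whose two-element generators form a forest and which have no larger generators, and models generated by blocks of consecutive factors.

We need two lemmas. The first transfers incompatibility from small models to large ones. The second constructs populations.

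**Lemma 1.** *Compatibility is preserved by each of the following operations:*

*(a) discarding levels of a factor;*

*(b) deleting factor $k$, which leaves the model $\{A\in\Delta:k\notin A\}$;*

*(c) for $\{k\}\in\Delta$, passing to the link $\{A:k\notin A,\ A\cup\{k\}\in\Delta\}$, a model for the other factors.*

**Lemma 2.** *Let $E_1,\ldots,E_n$ be a totally balanced family, with repetitions allowed. Let $w_j\ge0$ be a function of $z_{E_j}$, and suppose $\sum_jw_j\equiv1$. Then there are random binary functions $W_j$ of $z_{E_j}$ with $\sum_jW_j\equiv1$ and $\mathrm EW_j=w_j$.*

The next two examples use a fact that recurs below. Every binary function with positive weight in a mixture equal to $p$ must agree with $p$ wherever $p$ is 0 or 1.

**Example 2.** In a $2^4$ design, let
$$
p(z)=(1-z_2)(1-z_3)+z_1(z_2+z_3+z_4-1)/2 .
$$
The rates take the values $0$, $1/2$ and $1$. Their only interactions are $12$, $13$, $23$ and $14$.

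Suppose that $Y$ has degree at most two and agrees with $p$ wherever $p$ is binary. Then $Y-p$ vanishes when $z_1=0$, so it equals $z_1\ell(z_2,z_3,z_4)$ with $\ell$ affine. Also, $\ell$ vanishes at the affinely independent points $100$, $010$, $001$ and $111$. Hence $Y=p$, which is not binary. In any population with these rates, every unit therefore has an interaction of order at least three.

**Example 3.** In a $3^3$ design, consider the following table. Each triple $T_{z_1z_2}$ lists the values at $z_3=0,1,2$.

| | $z_2=0$ | $z_2=1$ | $z_2=2$ |
|---|---|---|---|
| $z_1=0$ | $(0,0,0)$ | $(a,1,1)$ | $(0,0,b)$ |
| $z_1=1$ | $(c,0,0)$ | $(0,0,0)$ | $(1,d,1)$ |
| $z_1=2$ | $(1,e,1)$ | $(0,0,f)$ | $(g,0,1)$ |

The table has no three-factor interaction if and only if $T_{ij}-T_{i0}-T_{0j}+T_{00}$ has three equal entries for all $i,j\in\{1,2\}$. These four conditions read
$$
a+c=1,\qquad b=c=1-d,\qquad a=e=1-f,\qquad b=e=1-g .
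$$
Their only solution sets all seven unknowns to $1/2$. With these rates, there is no three-factor interaction on average, yet every unit has one.

### 4.2. Factors with three or more levels

**Theorem 2.** *A totally balanced model is compatible, whatever the numbers of levels. If every factor has at least three levels, no other hierarchical model is compatible.*

Decomposability, the usual acyclicity condition for contingency tables, is not sufficient. For instance, the model with generators $123$, $124$, $235$ and $136$ is decomposable, but it is incompatible in a $3^6$ design. Lemma 4 in the appendix also gives decomposable incompatible models with eight two-level factors.

### 4.3. Factors with two levels

With two levels, some additional models are compatible. For a graph $G$ on the factors, let $\Delta_G$ contain all main effects and the two-factor interactions given by the edges of $G$.

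**Theorem 3.** *Consider a $2^K$ design.*

*(a) The model $\Delta_d$ is compatible if and only if $d\le1$ or $d\ge K-1$.*

*(b) The model $\Delta_G$ is compatible if and only if every cycle of $G$ is either a triangle whose vertices all have degree two in $G$, or a quadrilateral with two opposite vertices of degree two in $G$.*

On at most three factors, the only model that is not totally balanced is $\Delta_2$ with $K=3$. Hence every hierarchical model for a $2^2$ or $2^3$ design is compatible, and Theorem 1 concerns the smallest two-level design in which compatibility fails.

For the models in (b), a gap between the two nulls requires some factor to change its direction of effect. To see this, suppose that $p\in\mathcal P_{\Delta_G}$ is non-decreasing in every factor, and let $c_{kl}$ be its coefficient of $z_kz_l$. Then
$$
p(z)=p(0)+\sum_ka_kz_k+\sum_{c_{kl}>0}c_{kl}\min(z_k,z_l)+\sum_{c_{kl}<0}|c_{kl}|\max(z_k,z_l),
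$$
where $a_k\ge0$ is the smallest conditional effect of factor $k$. The weights sum to $p(1,\ldots,1)\le1$, so $p\in\mathcal Q_{\Delta_G}$.

## 5. The order of the forced interactions

One might hope to repair an incompatible model by allowing the units interactions of slightly higher order. The next theorem shows that no fixed order suffices.

**Theorem 4.** *Consider a $2^K$ design.*

*(a) Let $m\ge1$, and let $q$ be a prime power with $(m+1)q-1\le K$. There are rational rates $p\in\mathcal P_{\Delta_{2m}}$ such that, in every population with rates $p$, every unit has a non-zero effect of order at least $mq$.*

*(b) Let $2\le d\le K$ and $D=\sum_{t\le d}\binom Kt$. If*
$$
1\le r\le \frac{K^{(d-1)/(2d)}}{10\sqrt d},
$$
*then at most a fraction $2^{1-D}$ of the volume of $\mathcal P_{\Delta_d}$ lies in $\mathcal Q_{\Delta_r}$.*

For example, the quadratic rates $p(z)=(1-|z|/4)^2$ in a $2^7$ design force an interaction of order at least four in every unit. By the prime number theorem, the order in (a) can be taken to be $\{m/(m+1)-o(1)\}K$ for fixed $m$.

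Part (b) is informative only for large $K$. It shows that incompatibility is then typical: almost all quadratic event rates force some unit to have an interaction of order at least a constant times $K^{1/4}$.

## 6. Concluding remarks

Lu's bound for a null effect is attainable for each effect separately. Whether the bounds are attainable together depends on which interactions the model retains. For a compatible model, the unit-level null restricts the event rates no more than the average null does. For an incompatible model it has further testable implications, and for some event rates in a $2^K$ design it is impossible for all the Neymanian variance estimators of the omitted effects to be unbiased.

Several questions remain open. First, our classification is incomplete for two-level models with generators of size three or more, and for designs that mix two-level factors with others. Second, Theorem 1 uses only one inequality valid on $\mathcal Q_{\Delta_2}$, and a full list would give all the restrictions on the event rates. Third, Theorem 4(a) shows that the largest forced order is linear in $K$, but we do not know the exact constant.

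## References

Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics* 42, 850–871.

Bernstein, D. I. and Sullivant, S. (2017). Unimodular binary hierarchical models. *Journal of Combinatorial Theory, Series B* 123, 97–125.

Brouwer, A. E. and Kolen, A. W. J. (1980). A super-balanced hypergraph has a nest point. Technical report, Mathematisch Centrum, Amsterdam.

Dasgupta, T., Pillai, N. S. and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *Journal of the Royal Statistical Society, Series B* 77, 727–753.

Ding, P. (2017). A paradox from randomization-based causal inference. *Statistical Science* 32, 331–345.

Ding, P. and Dasgupta, T. (2016). A potential tale of two-by-two tables from completely randomized experiments. *Journal of the American Statistical Association* 111, 157–168.

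Farber, M. (1983). Characterizations of strongly chordal graphs. *Discrete Mathematics* 43, 173–189.

Gao, Z., Ge, S. and Qian, J. (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.

Hegedűs, G. (2010). Balancing sets of vectors. *Studia Scientiarum Mathematicarum Hungarica* 47, 333–349.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Lu, J. (2019a). Sharpening randomization-based causal inference for $2^2$ factorial designs with binary outcomes. *Statistical Methods in Medical Research* 28, 1064–1078. arXiv:1711.04432.

Lu, J. (2019b). Improved Neymanian analysis for $2^K$ factorial designs with binary outcomes. arXiv:1803.04503.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

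Padberg, M. W. (1973). On the facial structure of set packing polyhedra. *Mathematical Programming* 5, 199–215.

Robins, J. M. (1988). Confidence intervals for causal parameters. *Statistics in Medicine* 7, 773–785.

Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine* 16, 39–56.

Sullivant, S. (2006). Compressed polytopes and statistical disclosure limitation. *Tohoku Mathematical Journal* 58, 433–445.

VanderWeele, T. J. and Richardson, T. S. (2012). General theory for interactions in sufficient cause models with dichotomous exposures. *Annals of Statistics* 40, 2128–2161.

Wu, C. F. J. and Hamada, M. S. (2009). *Experiments: Planning, Analysis, and Optimization*. Wiley.

Zohren, S. and Gill, R. D. (2008). Maximal violation of the Collins–Gisin–Linden–Massar–Popescu inequality for infinite dimensional states. *Physical Review Letters* 100, 120406.

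## Appendix A. Proofs

### A.1. Results of Section 3

**Proof of Proposition 1.** (a) Taking $Y$ uniform over the units gives the inequality. The minimum is a linear program in the distribution of $Y$. For rational $p$ it has a rational solution, which defines a finite population. The objective is zero exactly when $Y\in V_\Delta$ almost surely.

(b) Given the assignment, the observed outcomes are independent Bernoulli variables with means determined by $p$. Their distribution is unchanged if the units are instead drawn from a distribution on $V_\Delta\cap\{0,1\}^{\mathcal Z}$ with mean $p$. Every population drawn in that way satisfies the unit-level null.

(c) Let $n=\min_zn_z$. Hoeffding's (1963) inequality for sampling without replacement gives
$$
\Pr(\|\hat p-p\|_\infty>t)\le2Je^{-2nt^2}.
$$
Reject when the sup-norm distance from $\hat p$ to $\mathcal Q_\Delta$ exceeds $\{\log(2J/\alpha)/(2n)\}^{1/2}$. The displayed bound gives the level. It also gives the power, because $\mathcal Q_\Delta$ is closed. ∎

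**Proof of Theorem 1.** Fix a binary $Y$, and let $m_t=\sum_{|z|=t}Y(z)$. Define
$$
a=8\tau_{\{1,2,3,4\}}(Y),\qquad b_k=-8\tau_{\{1,2,3,4\}\setminus\{k\}}(Y),
$$
$$
\delta_Y=m_0-m_1,\qquad\gamma=3m_0-2m_1+m_2-m_4 .
$$
Direct calculation gives $a=m_0-m_1+m_2-m_3+m_4$ and $\sum_kb_k=4m_0-2m_1+2m_3-4m_4$. Therefore
$$
\sum_kb_k=2(\gamma-a),\qquad\gamma\ge3\delta_Y-1 .\tag{3}
$$
At least $N\delta$ units have $\delta_Y=1$. For these units $\gamma\ge2$, so $a,b_1,\ldots,b_4$ are not all zero. This proves the first claim.

The integers $a,b_1,\ldots,b_4$ have the same parity. Put $b^2=\sum_kb_k^2$. If $a$ is even, then $b^2\ge4|\gamma-a|$ by (3). If $a$ is odd, then $b^2\ge\max(4,2|\gamma-a|)$. In particular, $b^2\ge4$ whenever $\gamma$ is odd. We claim that
$$
L:=a(a+1)+b^2+4\gamma\ge14\,\delta_Y .\tag{4}
$$
Note that $a(a+1)\ge0$, and consider four cases.

- If $\delta_Y\le-1$, then (3) gives $L=a(a+5)+\sum_kb_k(b_k+2)\ge-10$.
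- If $\delta_Y=0$, then $\gamma\ge-1$, and $b^2\ge4$ when $\gamma=-1$. Hence $L\ge0$.
- If $\delta_Y=1$ and $\gamma\ge3$, then $L\ge16$.
- If $\delta_Y=1$ and $\gamma=2$, we need $a(a+1)+b^2\ge6$. This is clear for $a\ge2$. For $a=1$ the left side is at least $2+4$, and for $a\le0$ we have $b^2\ge6$.

Under the average null, $a$ and $\gamma$ average to zero over the units. Averaging (3) gives $\delta\le1/3$. Averaging (4) gives
$$
\frac{64}N\sum_i\sum_{|A|\ge3}\tau_A(Y_i)^2\ge14\,\delta ,
$$
which proves (2). For equality, take copies of the population in Example 1 and add units that never have an event. ∎

### A.2. Results of Section 4

We use three known results.

- **Nest points** (Brouwer and Kolen, 1980). A totally balanced family with non-empty union has a *nest point*: an element of the union such that the members containing it form a chain under inclusion.
- **Suns** (Farber, 1983). For $m\ge3$, the *$m$-sun* is a complete graph on $x_1,\ldots,x_m$ together with vertices $u_1,\ldots,u_m$, where $u_t$ is adjacent only to $x_t$ and $x_{t+1}$, cyclically. If a graph has no induced sun and no induced cycle of length at least four, its maximal cliques form a totally balanced family.
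- **Cut polytopes** (Sullivant, 2006, Theorems 2.4 and 3.2). The cut polytope of a graph $H$ is the convex hull of the vectors $(x_ux_v)_{uv\in E(H)}$ with all $x_u=\pm1$. Every facet-defining linear function takes exactly two values on these vectors if and only if $H$ has no $K_5$ minor and no induced cycle of length at least five.

Note also that removing an element from every member of a totally balanced family leaves it totally balanced.

**Proof of Lemma 1.** Operations (a) and (b) both restrict the design to a product subset $\mathcal Z'$. In (b), only one level of factor $k$ is kept. Let $\rho:\mathcal Z\to\mathcal Z'$ act coordinatewise and fix $\mathcal Z'$. If $p'$ is a rate function in the smaller model, then $p'\circ\rho\in\mathcal P_\Delta$. Write it as a mixture of binary members of $V_\Delta$, and restrict these to $\mathcal Z'$.

For (c), let $p'$ be a rate function in the link. Then $1\{z_k=1\}p'\in\mathcal P_\Delta$. Each binary $Y\in V_\Delta$ in a mixture for this function vanishes at $z_k=0$. Hence $Y|_{z_k=1}=Y|_{z_k=1}-Y|_{z_k=0}$ lies in the space of the link. These restrictions have mean $p'$. ∎

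**Proof of Lemma 2.** The construction is sequential, in the spirit of the randomized monotone mechanisms of Robins and Gill (1997). We use induction on $|\bigcup_jE_j|$. If the union is empty, the $w_j$ are constants, and we select one index $j$ with probability $w_j$.

Otherwise, let $k$ be a nest point. Number the sets so that those containing $k$ are $E_1\subseteq\cdots\subseteq E_m$. Put $v_0=v_0^*=0$, and for $1\le j\le m$ let
$$
v_j=w_1+\cdots+w_j,\qquad v_j^*=\max_{z_k}v_j,\qquad w_j^*=v_j^*-v_{j-1}^* .
$$
For $j>m$, let $w_j^*=w_j$. Each $w_j^*$ is a non-negative function of $z_{E_j\setminus\{k\}}$. Since $v_m=1-\sum_{j>m}w_j$ does not depend on $z_k$, we have $v_m^*=v_m$, and so $\sum_jw_j^*\equiv1$. The induction hypothesis supplies corresponding random functions $W_j^*$.

Set $W_j=W_j^*$ for $j>m$. Let $U_1,\ldots,U_m$ be uniform on $(0,1)$, independent of each other and of the $W_j^*$. For $j=1,\ldots,m$ in turn, define
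$$
R_j=\sum_{t\le j}W_t^*-\sum_{t<j}W_t,\qquad
\theta_j=\frac{w_j}{v_j^*-v_{j-1}},\qquad
W_j=R_j1\{U_j\le\theta_j\},
$$
with $0/0=1$. All three are functions of $z_{E_j}$. Because $v_j^*\ge v_j$, we have $0\le\theta_j\le1$, and because $v_m^*=v_m$, we have $\theta_m=1$.

Each $R_j$ is an integer and is at most one. It is non-negative, since $R_1=W_1^*$ and $R_j=(R_{j-1}-W_{j-1})+W_j^*$. Thus $W_j$ is binary. Induction on $j$ gives $\mathrm ER_j=v_j^*-v_{j-1}$ and $\mathrm EW_j=w_j$. Finally, $W_m=R_m$ gives $\sum_{j\le m}W_j=\sum_{j\le m}W_j^*$, so $\sum_jW_j\equiv1$. ∎

The next two lemmas give infinite families of incompatible models. The function in Lemma 3 is a chained form of the Bell expression of Zohren and Gill (2008). Lemma 4 uses odd-cycle inequalities of the kind familiar from set packing (Padberg, 1973).

**Lemma 3.** *The model generated by the edges of an $m$-cycle is incompatible if $m\ge5$. It is also incompatible if $m=4$ and every factor has at least three levels.*

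*Proof.* By Lemma 1, we may give every factor two levels when $m\ge5$ and three levels when $m=4$. Let
$$
F(z)=\sum_{t=1}^{m-1}1\{z_t>z_{t+1}\}-1\{z_1>z_m\}.
$$
Then $F\ge0$ and $F/m\in\mathcal P_\Delta$. We show that any $Y\in V_\Delta$ vanishing at the zeros of $F$ is a multiple of $F$.

Write $Y=\sum_{t<m}f_t(z_t,z_{t+1})-g(z_1,z_m)$. For $t=1,\ldots,m-1$ in turn, move $f_t(z_{t+1},z_{t+1})$ from the $t$th term into the next one. This makes $f_t(a,a)=0$ for all $t$ and $a$. Since $F$ vanishes at every point $(a,\ldots,a,b,\ldots,b)$, it follows that $f_t=g$ for all $t$.

Adding $\phi(a)-\phi(b)$ to this common function $g(a,b)$ does not change $Y$. We may therefore assume $g(0,1)=0$ and, with three levels, $g(1,2)=0$. With three levels, $F$ also vanishes at $0122$, $1200$ and $2011$. These points give $g(0,2)=0$ and $g(1,0)=g(2,0)=g(2,1)$. In both cases $g(a,b)=c\,1\{a>b\}$, so $Y=cF$.

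Now $F=1$ at $010\cdots0$. Also $F=2$ at $0210$ when $m=4$, and at $01010\cdots0$ when $m\ge5$. Hence the only binary multiple of $F$ is zero, and $F/m\notin\mathcal Q_\Delta$. ∎

**Lemma 4.** *The model generated by the maximal cliques of the $m$-sun is incompatible if $m\ge4$. It is also incompatible if $m=3$ and every factor has at least three levels.*

*Proof.* We use $x_t$ and $u_t$ also for the levels of these factors, and restrict each $u_t$ to $\{0,1\}$. Every $f\in V_\Delta$ has a unique representation
$$
f=g(x)+\sum_tc_t(x_t,x_{t+1})u_t .
$$
A *cell of type $t$* is a set of values of $x$ obtained by fixing $x_t$ and $x_{t+1}$. Suppose there are distinct cells $C_1,\ldots,C_n$, of types $t(1),\ldots,t(n)$, and integers $\omega$ and $\kappa$ such that:

- no point lies in more than $\omega$ of the cells;
- no more than $\kappa$ of the cells are pairwise disjoint;
- $n>\kappa\omega$.

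Let $\Phi(f)$ be the sum over $j$ of the value of $c_{t(j)}$ on $C_j$. This is linear in $f$. If $f$ is binary, then at each $x$ at most one coefficient $c_t$ is non-zero, and it equals $\pm1$. Distinct cells of the same type are disjoint. The cells that contribute to $\Phi(f)$ are therefore pairwise disjoint, so $\Phi\le\kappa$ on $\mathcal Q_\Delta$. However,
$$
p=\omega^{-1}\sum_j1\{x\in C_j\}\,u_{t(j)}
$$
lies in $\mathcal P_\Delta$ and has $\Phi(p)=n/\omega>\kappa$.

It remains to find the cells. For $m=3$, with $*$ marking the free coordinate, take
$$
(*,0,0),\ (1,*,0),\ (*,1,0),\ (2,1,*),\ (2,*,1),\ (*,0,1),\ (0,0,*).
$$
Two of these meet exactly when they are cyclically consecutive. Thus $(n,\omega,\kappa)=(7,2,3)$.

For odd $m\ge5$, take the cells $\{x_t=0,x_{t+1}=1\}$ for $t=1,\ldots,m$. For even $m\ge4$, replace the first of these by $\{x_1=x_2=0\}$ followed by $\{x_1=x_2=1\}$. In both cases $n\ge5$ is odd, and two cells are disjoint exactly when they are cyclically consecutive. We can take $\kappa=2$ and $\omega=(n-1)/2$. ∎

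**Proof of Theorem 2.** *Sufficiency.* We first show that, for a totally balanced family, every non-negative $f=\sum_jf_j(z_{E_j})$ can be written with all $f_j\ge0$. This is trivial if the union of the family is empty. Otherwise, choose a nest point $k$, and collect the terms involving $k$ into one function $g$ of the largest member containing $k$. Then
$$
f=\big(g-\min_{z_k}g\big)+\min_{z_k}f .
$$
The first term is non-negative. The second is non-negative and is a sum of functions of the $z_{E_j\setminus\{k\}}$, so induction applies.

Given $p\in\mathcal P_\Delta$, decompose both $p$ and $1-p$ in this way. Their terms together sum to one. Apply Lemma 2 with each generator listed twice, and let $Y$ be the sum of the $W_j$ that correspond to terms of $p$. Then $Y$ is binary, lies in $V_\Delta$ and has mean $p$.

*Necessity.* Let $\Delta$ be compatible, with all $s_k\ge3$. Delete any factors that appear in no member of $\Delta$, and let $G$ be the graph of its two-element members.

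Suppose some clique of $G$ is not in $\Delta$, and take a minimal one, $A$. Then $|A|\ge3$, and deleting the other factors leaves the model of all proper subsets of $A$. Taking $|A|-3$ links and discarding levels gives $\Delta_2$ in a $3^3$ design. By Lemma 1 this model is compatible, contradicting Example 3.

The generators of $\Delta$ are therefore the maximal cliques of $G$. By Lemmas 1, 3 and 4, $G$ has no induced cycle of length at least four and no induced sun. Farber's theorem completes the proof. ∎

**Proof of Theorem 3.** (a) The cases $d\le1$ and $d\ge K$ follow from Theorem 2. The case $d=K-1$ omits a single effect and was treated in Section 3.1. If $2\le d\le K-2$, taking $d-2$ links and deleting factors gives $\Delta_2$ on four factors. That model is incompatible by Example 2.

(b) *Step 1: reduction to components.* The model is compatible if and only if the model of each component of $G$ is. One direction is Lemma 1. For the other, write $p\in\mathcal P_{\Delta_G}$ as $\min p+\sum_c\lambda_cp_c$. Here $p_c$ belongs to the model of component $c$, has minimum 0 and maximum 1, and $\lambda_c>0$; constant components are omitted. Since $\min p+\sum_c\lambda_c=\max p\le1$, the function $p$ is a mixture of $0$, $1$ and the $p_c$.

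*Step 2: bipartite graphs.* Let $G$ be bipartite with sides $U$ and $V$. Form $G^+$ by adding adjacent vertices $a$ and $b$, joining $a$ to all of $V$ and $b$ to all of $U$. Put $x_k=2z_k-1$, and write
$$
2p-1=f(x)=c_0+\sum_kc_kx_k+\sum_{uv\in E(G)}c_{uv}x_ux_v .
$$
For $x_a,x_b=\pm1$,
$$
x_ax_bf(x_ax_U,x_bx_V)=c_0x_ax_b+\sum_{u\in U}c_ux_ux_b+\sum_{v\in V}c_vx_ax_v+\sum_{uv\in E(G)}c_{uv}x_ux_v .
$$
The right side is a general linear function on the cut polytope of $G^+$. Its values at the vertices are exactly the numbers $\pm f(x)$.

Thus, in the coordinates $c$, $\mathcal P_{\Delta_G}$ is the polar of this cut polytope, which contains the origin in its interior. The vertices of $\mathcal P_{\Delta_G}$ correspond to facets. A vertex is binary exactly when the corresponding linear function takes only the two values $\pm1$. By Sullivant's theorem, $\Delta_G$ is compatible if and only if $G^+$ has no $K_5$ minor and no induced cycle of length at least five.

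*Step 3: necessity.* Let $\Delta_G$ be compatible. Suppose a triangle has an outside neighbor. After relabeling, these four factors span a graph containing the edges $12$, $13$, $23$ and $14$. This contradicts Lemma 1 and Example 2. Hence every triangle is a whole component.

Any other component has no triangle and, by Lemmas 1 and 3, no induced cycle of length at least five. It is therefore bipartite. Suppose it has a quadrilateral $u_1v_1u_2v_2$, with $u_1,u_2\in U$, in which $u_1$ and $v_1$ have further neighbors $v_3$ and $u_3$. Then
$$
\{a,v_3\},\quad\{b,u_3\},\quad\{u_1\},\quad\{v_1\},\quad\{u_2,v_2\}
$$
are connected and pairwise adjacent in $G^+$. They form a $K_5$ minor, contradicting Step 2. So no quadrilateral has two adjacent vertices of degree at least three. It follows that each has two opposite vertices of degree two.

Finally, suppose there is a cycle of length at least five, and take a shortest one. It has a chord, which splits it into two quadrilaterals. The ends of the chord are adjacent and have degree at least three, which we have just excluded.

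*Step 4: sufficiency.* A triangle is compatible by (a). Consider any other component, and call it $G$. All its cycles have length four, so $G$ and $G^+$ are bipartite. Each of $a$ and $b$ is adjacent to the whole opposite side of $G^+$, so an induced cycle through either also has length four.

Let $uwvw'$ be a quadrilateral of $G$ in which $w$ and $w'$ have degree two. By the hypothesis on cycles, every path from $u$ to $v$ has length two and a middle vertex of degree two. Replacing each such bundle of paths by one edge $uv$ turns $G$ into a tree.

Join $a$ and $b$ to each other and to every vertex of this tree. Then restore each middle vertex, adjacent to its $u$, its $v$ and the appropriate one of $a$ and $b$. These three vertices form a triangle. The resulting graph contains $G^+$, is chordal, and has no clique of size five. It therefore has treewidth at most three and no $K_5$ minor. Step 2 completes the proof. ∎

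### A.3. Results of Section 5

**Proof of Theorem 4.** (a) We use a congruence argument of Chevalley–Warning type. The case $m=1$ is close to a lemma of Hegedűs (2010).

It suffices to take $K=(m+1)q-1$, since fixing any additional factors cannot raise the degree of a unit's response. Let
$$
p(z)=\prod_{j=1}^m\Big(1-\frac{|z|}{jq}\Big)^2 .
$$
If $i\le t\le i+1$ with $0\le i\le m$, then $\prod_{j=1}^m|t-j|\le i!\,(m-i)!\le m!$. Taking $t=|z|/q$ shows that $p\in\mathcal P_{\Delta_{2m}}$. In a population with these rates, every unit $Y$ has $Y(0)=1$, and has $Y(z)=0$ whenever $|z|$ is a positive multiple of $q$.

Let $q$ be a power of the prime $\ell$, and put
$$
g(z)=\binom{|z|+q-1}{q-1}.
$$
This is an integer-valued polynomial of degree $q-1$. It is the coefficient of $X^{|z|}$ in $(1-X)^{-q}$, and $(1-X)^{-q}\equiv(1-X^q)^{-1}$ modulo $\ell$. Hence $g(z)\equiv1$ if $q$ divides $|z|$, and $g(z)\equiv0$ otherwise. It follows that
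$$
\sum_z(-1)^{|z|}g(z)Y(z)\equiv1\pmod\ell .
$$
If $Y$ had degree less than $mq$, then $gY$ would have degree less than $K$, and this sum would be zero.

(b) Use the coefficients in $2p-1=\sum_{|A|\le d}c_Ah_A$ as coordinates on $\mathcal P_{\Delta_d}$. We bound the two volumes separately. The first bound applies the integrality behind (1) to conditional effects, a standard device for Boolean functions (O'Donnell, 2014).

Let $Y$ be binary of degree at most $r$, and write $2Y-1=\sum_Ty_Th_T$. Then $\sum_Ty_T^2=1$. For non-empty $A$, the function $\sum_{T\supseteq A}y_Th_{T\setminus A}$ is the effect $A$ of $Y$ with the other factors held fixed. It is an integer multiple of $2^{1-|A|}$, so its absolute value is at most $2^{|A|-1}$ times its square. Averaging over the other factors gives
$$
|y_A|\le2^{d-1}\sum_{T\supseteq A}y_T^2\qquad(|A|\le d),
$$
which also holds trivially for empty $A$.

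Each $T$ with $y_T\ne0$ has at most $(r+1)^d$ subsets of size at most $d$. By summation and convexity, every point of $\mathcal Q_{\Delta_r}\cap\mathcal P_{\Delta_d}$ satisfies
$$
\sum_{|A|\le d}|c_A|\le R:=2^{d-1}(r+1)^d .
$$
This set therefore has volume at most $(2R)^D/D!\le(2eR/D)^D$.

Next, let the $c_A$ be independent and uniform on $[-\eta,\eta]$, where $\eta=\{2D(K+2)\}^{-1/2}$. By Hoeffding's inequality and a union bound,
$$
\Pr\Big(\max_z\Big|\sum_Ac_Ah_A(z)\Big|>1\Big)\le2^{K+1}e^{-(K+2)}\le\frac12 .
$$
Hence $\mathcal P_{\Delta_d}$ has volume at least $(2\eta)^D/2$. The ratio of the two volumes is at most $2\beta^D$, where $\beta=eR\{2(K+2)/D\}^{1/2}$. Using $r+1\le2r$, $K+2\le2K$ and $D\ge(K/d)^d$, we obtain
$$
\beta\le e\,4^dd^{d/2}r^dK^{(1-d)/2}\le e\,(2/5)^d<1/2 .
$$
The ratio is therefore at most $2^{1-D}$. ∎
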